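\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\hk}{\widehat{k}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Pc}{P_{\mathrm{c}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\match}{match}

\title{\bfseries The exact onset of generalization\\ in thresholded Dense Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
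\maketitle

\begin{abstract}
We study a thresholded Dense Associative Memory trained on $P$ random codewords of a random low-density parity-check code with $n$ bits, checks of weight $m$, and $\Delta<m$ checks per bit. Under strong thresholding, its ground states are at first just the affine combinations of the training patterns. Lucas and Krotov proved that this memorization phase lasts while $P<(\frac{m(m-1)}{2m-1}-\epsilon)\log_2n$, and conjectured that it ends near $(m-1)\log_2n$. We prove their conjecture for all $m\ge3$. For expander codes ($\Delta\ge3$) we locate the transition to a single training pattern. The critical point is
\[
\Pc=1+\log_2\left[\frac{1}{m-\Delta}\binom{n-1}{m-1}\right].
\]
Below $\Pc$ the model has not discovered one new codeword. Above $\Pc$ it has learned a fraction $1-2^{\Pc-P}+o(1)$ of the logical bits. One pattern therefore takes the number of ground states from polynomial to exponential in $n$, unless $\Pc$ is close to an integer.
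\end{abstract}

\tableofcontents

\section{Introduction}
Learning systems often pass through a stage in which they reproduce their training data and little else, and then quite suddenly capture the rule behind the data \cite{power}. To say how sudden this is, one needs a setting where the rule is known and the learner can be analyzed.

Lucas and Krotov \cite{LK} recently proposed such a setting. The data are random codewords of a low-density parity-check (LDPC) code. The learner is a Dense Associative Memory (DenseAM) \cite{KH} whose weak couplings are set to zero. For strong thresholding and checks of weight $m\ge3$, they proved that the ground states are only combinations of the $P$ training patterns as long as
\begin{equation}\label{eq:LK}
P<\left(\frac{m(m-1)}{2m-1}-\epsilon\right)\log_2n
\end{equation}
\cite[Theorem B.5]{LK}. They also showed that nearly all logical bits are learned once $P>(m-1+\epsilon)\log_2n$. These bounds differ by more than a factor of two. They conjectured that the transition lies at the upper one.

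In this paper we prove that conjecture. For expander codes we also find the additive constant in the critical point, and the whole learning curve through the transition. Memorization is exact until the spurious constraints held by the model become fewer than the logical bits of the code. From then on, each new pattern supplies half of the logical bits still missing.

Several earlier lines of work are close to ours. Strong thresholding is Valiant's elimination algorithm \cite{valiant}, and Cluzeau and Tillich \cite{CT} showed that logarithmically many codewords identify an LDPC code. Memorization means that the span of the samples is cut out by its checks of weight $m$. For random codes of polynomial size, such statements hold with a sufficiently large constant weight, by local testability \cite{KS,KoS}. For $m=4$ and \emph{independent} bits, the question is a form of Freiman rigidity of random sets. Conlon and Gowers \cite{CG}, improving on \cite{FP}, found that threshold up to a constant factor in the density; lower densities are studied in \cite[Appendix C]{LWWY}. There the obstruction is an element lying in no relation. An expander code has strongly dependent bits and no local obstruction, and its transition is a global one. Finally, the rank of a sparse matrix with randomly placed entries is known \cite{CEGHR}, and agrees with a bound from matchings \cite{lelarge,BLS}. Those results do not apply directly, since the learned checks are all produced by the same few samples. We borrow ideas from \cite{CG} and \cite{CEGHR}, and say where we do so.

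\section{Thresholded Dense Associative Memory}
We use the model of \cite{LK}. The patterns are $\xi^\mu_i=(-1)^{b^\mu_i}$, with $b^1,\dots,b^P\in\F^n$. For a tuple $I=(i_1,\dots,i_r)\in[n]^r$, repetitions allowed, write $\sigma_I=\sigma_{i_1}\cdots\sigma_{i_r}$ and $e_I=e_{i_1}+\dots+e_{i_r}\in\F^n$. The energy at threshold $a$ is
\begin{equation}
\widehat E(\sigma)=-\sum_{I\in[n]^m}\phi_a\Big(\frac1P\sum_{\mu=1}^P\xi^\mu_I\Big)\sigma_I,\qquad
\phi_a(t)=\frac{\operatorname{sign}(t)\max(0,|t|-a)}{1-a}.
\end{equation}
We take $a\to1$ throughout, so a coupling is kept only if all patterns agree on it.

Put $L=P-1$ and $v^\mu=b^{\mu+1}+b^1$ for $1\le\mu\le L$. A vector $w$ \emph{survives} if $w\cdot v^\mu=0$ for every $\mu$, and a tuple $I$ survives if $e_I$ does. The ground states of $\widehat E$ form the affine space $b^1+\hC$, where
\begin{equation}
\hC=\{x\in\F^n: x\cdot e_I=0\text{ for all surviving }I\in[n]^m\},\qquad \hk=\dim\hC .
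\end{equation}
Let $V$ be the span of the $v^\mu$, together with the global spin flip $\one$ when $m$ is even. Then $V\subseteq\hC$ for any data. We say that the model \emph{memorizes} if $\hC=V$.

\section{LDPC codes}
Fix $m\ge3$ and $1\le\Delta<m$. Let $H$ be a random parity-check matrix with $n$ columns of weight $\Delta$ and $M=\Delta n/m$ rows of weight $m$. (Our $\Delta$ is the $\Delta_{\mathrm B}$ of \cite{LK}.) The code $\cC=\ker H$ has
\begin{equation}
k=\dim\cC\ge Rn,\qquad R=1-\Delta/m .
\end{equation}
Elements of the row space $\cC^\perp$ are called \emph{dual words}. The patterns are independent and uniform in $\cC$, and hence so are the $v^\mu$. Every row of $H$ survives, so $V\subseteq\hC\subseteq\cC$.

We identify sets of bits with their indicator vectors. A \emph{spurious check} is a surviving $m$-set that is not a dual word. Each candidate survives with probability $2^{-L}$. A bit therefore lies in about
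\begin{equation}
\lambda:=\binom{n-1}{m-1}2^{-L}
\end{equation}
spurious checks, and there are about $\lambda n/m$ in all.

\section{Learning random codes}
This section describes the results and the ideas behind them. Formal statements and proofs are in Appendix \ref{app:learning}.

Each spurious check removes at most one logical bit. So memorization must fail once $\lambda/m<R$, that is, once $\lambda<m-\Delta$. Equality holds at
\begin{equation}\label{eq:Pc}
\Pc=1+\log_2\left[\frac{1}{m-\Delta}\binom{n-1}{m-1}\right]=(m-1)\log_2n+O(1).
\end{equation}
Our main result, Theorem \ref{thm:main}, is that this count is exact when $\Delta\ge3$. For any fixed $\epsilon>0$, with high probability,
\begin{align}
\hC&=V&&\text{for every }P\le\Pc-\epsilon,\label{eq:res1}\\
\hk&=k\max\big(0,1-2^{\Pc-P}\big)+o(n)&&\text{for every }P.\label{eq:res2}
\end{align}
If $\Pc$ stays away from the integers, memorization thus ends at pattern number $\lceil\Pc\rceil$, where $\hk$ jumps from $O(\log n)$ to $\Theta(n)$. For the $(3,4)$ codes simulated in \cite{LK}, the bound \eqref{eq:LK} reaches $\frac{12}7\log_2n$, while $\Pc=3\log_2n-\log_23+o(1)$. The estimate of $\hk$ by counting spurious checks is made in \cite{LK} when there are $o(n)$ of them. Equation \eqref{eq:res2} says that it stays valid until it reaches zero.

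Codes with $\Delta\le2$ do not have linear distance. For them, Theorem \ref{thm:all} places the end of memorization within $O(\log\log n)$ of $\Pc$, which still proves the conjecture.

There are two difficulties. First, the surviving checks are far from independent: they have $L$ planted solutions, and any $m$-set in their span survives too. We nevertheless show that their rank is within $o(n)$ of the size of a maximum matching between bits and checks. Matchings are governed by local structure, and locally the spurious checks do look independent. This gives \eqref{eq:res2}.

Second, \eqref{eq:res2} only gives $\hk=o(n)$ below $\Pc$, whereas \eqref{eq:res1} excludes even one extra dimension. Here we use the randomness of the code. Two rows of $H$ through the same bit add up to a surviving vector of weight $2m-2$. If the code is revealed one bit at a time, these vectors behave like fresh samples from all surviving vectors of that weight. Almost none of the late samples can raise the rank, because the rank is already almost full. Hence every $x\in\hC$ is orthogonal to almost all surviving vectors of weight $2m-2$. This is a linearity test, and it forces $x$ to be close to $V$. The code distance then puts $x$ in $V$.

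\section{Outlook}
For expander codes, the strongly thresholded DenseAM leaves the memorization phase as abruptly as a learner can. Our results concern ground states in the limit $a\to1$. They do not locate the transition at fixed $a<1$, and they do not describe the local minima met by gradient descent. We also leave open the exact critical point for $\Delta\le2$, and what happens at an integer $P$ within $o(1)$ of $\Pc$.

\appendix
\section{Properties of random codes}
Constants may depend on $m$, $\Delta$ and other fixed parameters. ``With high probability'' (whp) refers to $n\to\infty$. We write $h(t)=-t\ln t-(1-t)\ln(1-t)$ and $t_+=\max(t,0)$.

\subsection{The ensemble}
Give each bit $\Delta$ sockets. Let $\Pi$ be a uniformly random partition of the sockets into $M$ blocks of size $m$, conditioned on no block containing two sockets of one bit. The blocks are the rows of $H$. The Tanner graph of a system of checks joins each check to its bits. We use two standard facts \cite{bollobas,SS,RU}.
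\begin{enumerate}
\item[(F1)] The conditioning event has probability bounded away from zero. The expected number of cycles of any fixed length in the Tanner graph of $H$ is bounded.
\item[(F2)] If $\Delta\ge3$, there are $\gamma_0,\kappa>0$ such that whp every set $T$ of at most $\gamma_0n$ bits is met exactly once by at least $\kappa|T|$ rows. In particular, nonzero codewords have weight greater than $\gamma_0n$.
\end{enumerate}
The next lemma is a form of check soundness \cite[Theorem A.13]{LK}, and we follow the method used there.

\begin{lem}\label{lem:sound}
For every $r$ there is $s_0$ such that whp every dual word of weight at most $r$ is a sum of at most $s_0$ rows.
\end{lem}
\begin{proof}
For $\Delta=1$ the rows are disjoint, so let $\Delta\ge2$. By (F1) we may drop the conditioning. Number the blocks at random. A given set of $\eta M$ blocks occupies a uniformly random set of $\eta\Delta n$ sockets. With $u=z^{\Delta/(\Delta-1)}$, Clarkson's inequality gives
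\[
\tfrac12\big((1+z)^\Delta\pm(1-z)^\Delta\big)\le(1+u)^{\Delta-1}\qquad(z>0).
\]
The left side counts the even or the odd subsets of one bit's sockets. Take $u=\eta/(1-\eta)$. The number of socket sets of size $\eta\Delta n$ that are odd at no more than $r$ bits is then at most
\[
(n+1)^r(1+u)^{(\Delta-1)n}z^{-\eta\Delta n}=(n+1)^re^{(\Delta-1)nh(\eta)}.
\]
Divide by $\binom{\Delta n}{\eta\Delta n}$ and multiply by $\binom M{\eta M}$. The expected number of sets of $\eta M$ rows whose sum has weight at most $r$ is $O(n^{r+1})e^{-Rnh(\eta)}$. The total over $s_0\le\eta M\le M-s_0$ tends to zero if $Rs_0>r+2$. Finally, a set of more than $M-s_0$ rows has the same sum as its complement if $\Delta$ is even, and a sum of weight $n-O(1)$ if $\Delta$ is odd.
\end{proof}

By a diagonal argument there is an event of probability $1-o(1)$ on which (F2) holds (if $\Delta\ge3$) and, for each fixed $r$ and large $n$, Lemma \ref{lem:sound} holds and there are at most $\ln n$ cycles of length at most $r$. \emph{From now on we condition on this event.} The law of $\Pi$ is still invariant under relabeling the bits. Each partition has probability at most $C_0/\mathcal N$, where $C_0$ is a constant and $\mathcal N=(\Delta n)!/(m!^MM!)$ is the number of all partitions.

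\subsection{Short dual words}
\begin{lem}\label{lem:count}
Fix $r\ge1$.
\begin{enumerate}
\item[(i)] If $z$ has bounded weight, then $O(n^{r/2})$ tuples $I\in[n]^r$ have $e_I+z\in\cC^\perp$.
\item[(ii)] There are $O(n^{r/m})$ sets of $r$ bits that are unions of dual words.
\item[(iii)] There are $o(n^r)$ pairs of distinct $r$-sets whose sum is a dual word.
\item[(iv)] A nonzero coset of $\cC^\perp$ contains $O(1)$ unit vectors.
\item[(v)] There are $O(\ln^mn)$ dual words of weight $m$ other than the rows.
\end{enumerate}
\end{lem}
\begin{proof}
``Near'' will mean within a suitable bounded distance in the Tanner graph. Call a bit exceptional if it is near a cycle of bounded length. There are $O(\ln n)$ such bits.

Write a dual word of bounded weight as a sum of boundedly many rows, and split these rows into connected families. Different families have disjoint sums. A family of $s$ rows that spans a tree has at least $s(m-2)+2$ leaves, all of which lie in its sum. Thus
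\begin{equation}\label{eq:tree}
\text{a tree family sums to at least $m$ bits, with equality only for a single row.}
\end{equation}
Every other family involves only exceptional bits. This proves (v). It also shows that each non-exceptional bit of the word is near $m-1$ other bits of the word.

For (i), group the entries of $I$ into clusters of nearby bits. A cluster with an entry that is exceptional or near $z$ can be placed in $O(\ln n)$ ways. Any other cluster has at least two entries, possibly equal, and can be placed in $O(n)$ ways. Part (ii) is the same count, with clusters of at least $m$ bits. By (ii), there are $O(n^{2s/m}n^{r-s})$ pairs in (iii) whose sum has weight $2s$, and this is $o(n^r)$ for $s\ge1$. For (iv), if $e_i+e_j$ is a dual word and $e_i$ is not, then $i$ and $j$ come from one family and so are near each other.
\end{proof}

\subsection{Random labels}
Give bit $i$ the \emph{label} $g_i=(v^1_i,\dots,v^L_i)\in\F^L$. Write $g(w)=\sum_{i\in w}g_i$ and $g(I)=g(e_I)$, so that $w$ survives exactly when $g(w)=0$. Given $H$, the map $g$ is a uniformly random linear map from $\F^n/\cC^\perp$ to $\F^L$. Vectors that are linearly independent modulo $\cC^\perp$ therefore have independent uniform images. In particular, for any set $S$ of bits there are at least $Rn-|S|$ other bits whose labels are independent and uniform given the labels on $S$.

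The survival events of $w$ and $w'$ are independent unless $w+w'\in\cC^\perp$. By Lemma \ref{lem:count}(i), for any vector $z$ and any family $\mathcal I\subseteq[n]^r$ we have, given $H$,
\begin{equation}\label{eq:var}
\operatorname{Var}\#\{I\in\mathcal I:g(e_I+z)=0\}=O(n^r2^{-L}).
\end{equation}
The number $J$ of spurious checks thus satisfies
\begin{equation}\label{eq:J}
\E J=(1-o(1))\lambda n/m,\qquad\operatorname{Var}J=O(\lambda n).
\end{equation}
The number through one bit has mean at most $\lambda$ and variance $O(\lambda)$. If $\lambda$ is bounded below, Cauchy--Schwarz gives
\begin{equation}\label{eq:meet}
\E\max_{|T|\le\epsilon n}\#\{\text{spurious checks meeting }T\}=O(\sqrt\epsilon\,\lambda n).
\end{equation}

\begin{lem}\label{lem:poisson}
Let $L\to\infty$, and let $\mathcal W$ be a set of $O(2^L)$ nonzero vectors in a finite vector space over $\F$. Suppose that for each $r\ge3$, the number of $r$-subsets of $\mathcal W$ with sum zero is $o(2^{L(r-1)})$. Then the kernel of a uniformly random linear map to $\F^L$ misses $\mathcal W$ with probability $\exp(-|\mathcal W|2^{-L})+o(1)$.
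\end{lem}
\begin{proof}
We may assume $|\mathcal W|2^{-L}\to\theta$. Let $Y$ count the elements of $\mathcal W$ in the kernel, and let $\rho$ be their rank. Then $Y\le2^\rho$ and $\PP(\rho\ge j)\le(|\mathcal W|2^{-L})^j/j!$, so every moment of $Y$ is bounded. A minimal dependent set of size $j$ has $j\ge3$, sum zero and rank $j-1$. Hence, for fixed $r$, whp the kernel contains no dependent $r$-subset of $\mathcal W$. The $r$th factorial moment of $Y$ is therefore $o(1)$ plus $2^{-Lr}$ times the number of independent $r$-tuples. That number lies between $\prod_{j<r}(|\mathcal W|-2^j)_+$ and $|\mathcal W|^r$. So the factorial moments tend to $\theta^r$, and $Y$ is asymptotically Poisson.
\end{proof}

\section{Learning random codes}\label{app:learning}
\subsection{When does memorization end?}
Recall $\Pc$ from \eqref{eq:Pc}, and note that $\lambda/m=R\,2^{\Pc-P}$.

\begin{thm}\label{thm:main}
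Let $3\le\Delta<m$ and $\epsilon>0$. Train the $a\to1$ model on a sequence of independent uniform codewords of a random $(\Delta,m)$ LDPC code. With high probability, both of the following hold.
\begin{enumerate}
\item[(a)] For every $1\le P\le\Pc-\epsilon$ we have $\hC=V$. Moreover $\hk=P-1$ if $m$ is odd, and $\hk=P$ if $m$ is even.
\item[(b)] For every $P\ge1$ we have $\big|\hk-k\,(1-2^{\Pc-P})_+\big|\le\epsilon n$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:all}
Let $m\ge3$ and $1\le\Delta<m$. There is a constant $C$ such that whp the conclusion of Theorem \ref{thm:main}(a) holds for every
\[
1\le P\le(m-1)\log_2(n/\ln n)-C .
\]
For each $\epsilon>0$, whp $\hk=\Omega(n)$ for every $P\ge\Pc+\epsilon$.
\end{thm}

The lower bounds on $\hk$ are immediate. When $\lambda=\Theta(1)$, whp no vector of weight at most $m-2$ outside $\cC^\perp$ survives. So by \eqref{eq:J}, whp
\begin{equation}\label{eq:lower}
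\hk\ge k-J\ge(R-\lambda/m)n-o(n).
\end{equation}
Since $\hC$ grows with $P$, this proves the last sentence of Theorem \ref{thm:all}. We next reduce the memorization claims to one value of $P$.

\begin{lem}\label{lem:mono}
Suppose that the model memorizes whp at $P_0=P_0(n)$, where $\lambda\ge1$. Then whp the conclusion of Theorem \ref{thm:main}(a) holds for all $P\le P_0$.
\end{lem}
\begin{proof}
By \eqref{eq:J} and Chebyshev's inequality, whp $J$ is within ten percent of its mean for all $P\le P_0$: the failure probabilities $O(1/(\lambda n))$ form a geometric series. So for each $P<P_0$, some check that survives $P$ patterns is violated by $v^{P}$, and $v^P\notin\hC(P)$. If the model memorizes at $P+1$, then
\[
V(P)\subseteq\hC(P)\subsetneq\hC(P+1)=V(P)+\spn(v^P).
\]
Thus it memorizes at $P$, with dimension smaller by one. Induct down to $P=1$.
\end{proof}

\subsection{A linearity test}
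The next lemma applies to every $\Delta$. It restricts to a small random subset to make a union bound affordable, an idea used by Conlon and Gowers \cite{CG}. Its last step is the Fourier analysis of linearity testing \cite{BCHKS}.

\begin{lem}\label{lem:test}
Suppose $\lambda\ge1$, and fix $q\ge3$ with $n^{q-1}2^{-L}\to\infty$. Let $x\in\hC$ be any function of the code and the patterns, and put
\[
X_q=\#\{I\in[n]^q:g(I)=0,\ x\cdot e_I=1\}.
\]
If $\E X_q=o(n^q2^{-L})$, then whp $x$ is within Hamming distance $o(n)$ of $V$.
\end{lem}
\begin{proof}
We first show that the hypothesis passes from $q$ to $2q-2$. Let $S$ contain each bit independently with probability $p$, where $p\to0$ sufficiently slowly. For $y\in\F^L$ and $c\in\F$, define
\[
\alpha_c(y)=2^L(pn)^{1-q}\,\#\{I\in S^{q-1}:g(I)=y,\ x\cdot e_I=c\}.
\]
Put $\alpha=\alpha_0+\alpha_1$ and $\psi=\min(\alpha_0,\alpha_1,1)$, and let $\langle\cdot\rangle$ denote the average over $y$. We have $\langle\alpha\rangle=(|S|/pn)^{q-1}$. By Lemma \ref{lem:count}(i),
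\[
\E\langle\alpha^2\rangle\le\E(|S|/pn)^{2q-2}+2^L(pn)^{2-2q}O(n^{q-1})=1+o(1).
\]
Hence $\E\langle(\alpha-1)^2\rangle=o(1)$.

If $g(I)=g_i$ and $x\cdot e_I\ne x_i$, then $X_q$ counts $(I,i)$. So $\sum_i\psi(g_i)\le2^L(pn)^{1-q}X_q$, which has expectation $o(n)$. Now condition on $H$, on $S$ and on the labels in $S$. The function $\psi$ is then one of $2^{|S|}$ functions, indexed by $x|_S$. Whp $|S|\le2pn$, and there is a set $T$ of at least $Rn/2$ bits whose labels are still independent and uniform. By Hoeffding's inequality and a union bound, whp all $2^{|S|}$ functions satisfy
\[
\langle\psi\rangle\le\frac1{|T|}\sum_{i\in T}\psi(g_i)+p^{1/3}.
\]
Therefore $\E\langle\psi\rangle=o(1)$.

Considering $\alpha\le2$ and $\alpha>2$ separately gives $\alpha_0\alpha_1\le2\psi+(\alpha-1)^2$. A tuple counted by $X_{2q-2}$ lies in $S^{2q-2}$ with probability at least $p^{2q-2}$. Thus
\[
2^Ln^{2-2q}\,\E X_{2q-2}\le2\,\E\langle\alpha_0\alpha_1\rangle=o(1).
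\]

After boundedly many such steps we may assume that $q$ is even and $2^L=o(n^{(q-2)/2})$. For $t\in\F^L$ let $\widehat x(t)=\frac1n\sum_i(-1)^{x_i+t\cdot g_i}$, and let $Z_r=2^Ln^{-r}\#\{I\in[n]^r:g(I)=0\}$. Then
\[
\sum_t\widehat x(t)^r=Z_r-2\cdot2^Ln^{-r}X_r .
\]
For even $r$, the same identity with $x=0$ gives $Z_r\ge1$. Lemma \ref{lem:count}(i) gives $\E Z_{q-2}\le1+o(1)$. So whp
\[
\max_t\widehat x(t)^2\ge\frac{Z_q-2\cdot2^Ln^{-q}X_q}{Z_{q-2}}\ge1-o(1).
\]
That is, $x=v+z$ or $x=v+\one+z$, with $v\in V$ and $|z|=o(n)$. For even $m$ we are done, since $\one\in V$. For odd $m$ the second case gives $\one+z\in\hC$, so every spurious check meets $z$. By \eqref{eq:J} and \eqref{eq:meet}, this has probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
By Lemma \ref{lem:mono} we may take $A\le\lambda/\ln^{m-1}n\le2A$, for a large constant $A$. Choose $x\in\hC\setminus V$ if possible, and $x=0$ otherwise. Then $X_m=0$, and Lemma \ref{lem:test} applies with $q=m$. It remains to find $\gamma>0$ such that whp $\hC$ has no nonzero word of weight at most $\gamma n$.

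Given $H$, fix a set $S$ of $s=\lfloor Rn/3\rfloor$ bits with independent uniform labels. By Hoeffding's inequality, whp
\[
\Big(\sum_{i\in S}(-1)^{t\cdot g_i}\Big)^2\le2ms\ln n\qquad\text{for all }t\ne0 .
\]
Since $n^42^{-3L}\to0$, whp no four bits that are independent modulo $\cC^\perp$ share a label. By Lemma \ref{lem:count}(iv), each label is then carried by $O(1)$ bits $i$ with $e_i\notin\cC^\perp$. Let $\mathcal E$ be the intersection of these two events.

Fix a codeword with support $T$, where $1\le|T|\le\gamma n$ and $\gamma\le R/7$. Let
\[
Y=\{g_u+g(I):u\in T,\ I\in(S\setminus T)^{m-2}\}.
\]
There are at least $|T|(s/2)^{m-2}$ pairs $(u,I)$ here. On $\mathcal E$, Parseval's identity bounds the number of solutions of $g_u+g(I)=g_{u'}+g(I')$, even with $I,I'\in S^{m-2}$, by
\[
2^{-L}|T|^2s^{2m-4}+O(|T|)(2ms\ln n)^{m-2}.
\]
Cauchy--Schwarz now gives $2^{-L}|Y|\ge c\min(1,A|T|\ln n/n)$, with $c>0$ independent of $A$ and $\gamma$.

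At least $Rn/2$ bits $j\notin S\cup T$ have labels that are independent and uniform given those on $S\cup T$. If one of them has $g_j\in Y$, then some surviving tuple $(u,I,j)$ meets $T$ exactly once. Therefore
\[
\PP(T\in\hC\text{ and }\mathcal E)\le\exp\big(-\tfrac12cR\min(n,A|T|\ln n)\big).
\]
The sum over $T$ tends to zero if $cRA>4$ and $h(\gamma)<cR/2$.
\end{proof}

\subsection{Independent spurious checks}
For the rest of the paper $3\le\Delta<m$, so $m\ge4$. Until the final subsection we assume that $\lambda$ tends to a limit $\lambda_0\in(0,\infty)$. Thus $2^L=\Theta(n^{m-1})$.

Let $K$ be the system of all surviving $m$-sets. Let $\widetilde K$ consist of the rows of $H$, together with every other $m$-set \emph{independently} with probability $2^{-L}$. Write $K[i]$ for the system on the bits $1,\dots,i$ formed by the checks contained in $[i]$, and $\nul K[i]$ for the dimension of its solution space in $\F^i$. We use the same notation for $\widetilde K$. For fixed $\delta\in[0,\frac12)$, put $n'=\lfloor(1-\delta)n\rfloor$.

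\begin{prop}\label{prop:indep}
\begin{enumerate}
\item[(i)] $\E\nul\widetilde K\le(R-\lambda/m)_+\,n+o(n)$, and $\E k=Rn+o(n)$.
\item[(ii)] If $\lambda_0>m-\Delta$, there is a constant $C$ such that $\E\nul\widetilde K[n']\le C\delta^\Delta n+o(n)$ for all sufficiently small $\delta$.
\end{enumerate}
\end{prop}
\begin{proof}
Changing $o(n)$ checks in expectation, we may replace the random sets by $\lfloor\lambda n/m\rfloor$ independent uniform $m$-tuples.

(i) Adding or removing a check changes the nullity by at most one. Both claims therefore follow if the rows and exactly $Rn$ tuples have expected nullity $O(\ln n)$. By Jensen's inequality, it suffices that they have polynomially many solutions in expectation.

For words of weight $\omega n$, put $\theta=1-2\omega$, $Q(z)=\frac12((1+z)^m+(1-z)^m)$, and
\[
\ell=\ln\frac{1+\theta^m}2,\qquad\chi=\inf_{z>0}\ln\frac{Q(z)}{z^{m\omega}}-mh(\omega).
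\]
Such a word satisfies a random tuple with probability $e^\ell$. It satisfies all rows with probability at most $C_0Q(z)^Mz^{-\omega\Delta n}/\binom{\Delta n}{\omega\Delta n}$, for any $z>0$. So the expected number of solutions of this weight is $O(n)e^{n\varphi}$, where $\varphi=h+\frac\Delta m\chi+R\ell$. The choice $z=\omega/(1-\omega)$ shows that $\chi\le\ell$. Hence
\begin{equation}\label{eq:phi}
\varphi\le h+\tfrac3m\chi+\big(1-\tfrac3m\big)\ell\le h+\ell .
\end{equation}
We claim that $\varphi\le0$. The range $\omega>\frac12$ follows by symmetry for even $m$, and from $\ell\le-\ln2$ for odd $m$.

Suppose $\frac1{2m}\le\omega\le\frac12$. Then $h+\ell\le\ln(1+\theta^m)-\theta^2/2$. The function $\theta^{-2}\ln(1+\theta^m)$ increases on $(0,1]$, because $mt/(1+t)\ge2\ln(1+t)$ for $0\le t\le1$. Its value at $\theta=1-1/m$ is $\frac{16}9\ln\frac{337}{256}<0.49$ for $m=4$, and at most $\frac{25}{16}\ln(1+e^{-1})<0.49$ for $m\ge5$. So $\varphi\le0$.

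Suppose $0<\omega\le\frac1{2m}$. The bound $Q(z)\le\exp(\binom m2z^2)$ at $z^2=\omega/(m-1)$ gives
\[
\chi\le\tfrac{m\omega}2\big(1+\ln\tfrac{m-1}\omega\big)-mh .
\]
Also $h\ge-\omega\ln\omega+\omega(1-\omega)$, and $\ell\le-m\omega+\ln\cosh(m\omega)\le-\frac34m\omega$. Since $\omega\le\frac18$ and $m\ge4$, \eqref{eq:phi} yields
\[
\frac\varphi\omega\le\Big[\tfrac12\ln\omega+2\omega-\tfrac12\Big]+\Big[\tfrac32\ln(m-1)-\tfrac34(m-3)\Big]\le-1.28+0.9<0 .
\]

(ii) Split the tuples into a first batch of $Rn$ and a second batch of $\Omega(n)$. Call the bits outside $[n']$ deleted, and let $\gamma=\min(\gamma_0,\frac17)$. Whp only $O(\delta n)$ checks contain a deleted bit. By (i), the rows and first-batch tuples inside $[n']$ thus have at most $2^{O(\delta n)+o(n)}$ solutions whp. A solution of weight between $\gamma n$ and $n'-\gamma n$ is eliminated by each second-batch tuple with probability at least $2^{-m}\gamma$. For small $\delta$, a union bound shows that whp none remains. The solutions of weight below $\gamma n$ then form a subspace of index at most two. It is enough to count the bits $u$ that lie in the support of one of them.

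Call two bits adjacent if they share a row of $H$, and let $T$ be the component of $u$ in such a support. Then $T$ contains no deleted bit, and every row meeting $T$ exactly once contains one. We bound the probability that $u$ lies in a connected set $T$ with these properties and $|T|<\gamma n$. By relabeling invariance we may fix $H$ and choose the deleted bits uniformly at random.

There are $e^{O(s)}$ connected $s$-sets through $u$. By (F2), each needs at least $\kappa s/\Delta$ deleted bits among its at most $m\Delta s$ neighbors. For small $\delta$, the sizes $s>\Delta^2/\kappa$ therefore contribute
\[
\sum_{s>\Delta^2/\kappa}e^{O(s)}(2\delta)^{\kappa s/\Delta}=O(\delta^\Delta).
\]
For smaller $s$, and all but $O(\ln n)$ bits $u$, the rows meeting $T$ form a tree. Each of the $\Delta$ branches at $u$ contains a row meeting $T$ once, and these rows share no bit outside $T$. So $\Delta$ neighbors of $T$ are deleted, which again has probability $O(\delta^\Delta)$.
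\end{proof}

\subsection{Comparison with the learned checks}
\begin{prop}\label{prop:compare}
For each fixed $\delta$, we have $\E\nul K[n']\le\E\nul\widetilde K[n']+o(n)$.
\end{prop}
\begin{proof}
Let $\match$ denote the size of a maximum matching in the Tanner graph. The rank of a system is at most its matching number, by the expansion of a nonzero minor. So $n'-\match\widetilde K[n']\le\nul\widetilde K[n']$, and it suffices to prove the next two lemmas.

\begin{lem}\label{lem:local}
$\E\match K[n']=\E\match\widetilde K[n']+o(n)$.
\end{lem}
\begin{proof}
We use \cite[Theorem 1]{BLS}: if a sequence of finite graphs has a local weak limit, then the matching number per vertex converges to a number determined by that limit. Applying this to disjoint unions of many independent copies gives the same statement for the expected matching numbers of random graphs whose averaged neighborhood laws converge.

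Seen from a random bit, $\widetilde K$ converges to the tree in which each bit lies in $\Delta$ rows and a Poisson$(\lambda_0)$ number of further checks. We show that $K$ has the same limit. Fix $H$, a root bit and a radius. In either system, let $B$ be the set of bits within that radius, and call the set $\{w_1,\dots,w_s\}$ of non-row checks meeting $B$ the \emph{outcome}. It determines $B$. Call the outcome clean if $s\le s_1$, and the Tanner graph of the rows and the $w_l$ has no cycle within distance $r_1$ of the root. Here $r_1$ is large in terms of $s_1$ and the radius. For a random root, the outcome in $\widetilde K$ is clean with probability tending to one as $n\to\infty$ and then $s_1\to\infty$.

A given clean outcome has probability $(1+o(1))2^{-Ls}e^{-\lambda|B|}$ in $\widetilde K$. In $K$, all the $w_l$ survive with probability at least $2^{-Ls}$. Given this, $g$ is a uniform linear map on $\F^n/\mathcal D$, where $\mathcal D=\cC^\perp+\spn(w_1,\dots,w_s)$. By Lemma \ref{lem:sound}, an $m$-set in $\mathcal D$ is a sum of boundedly many rows and sets $w_l$. If it meets $B$, then cleanness and \eqref{eq:tree} show that it is a row or one of the $w_l$.

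The other $m$-sets meeting $B$ fall into at most $|B|\binom{n-1}{m-1}$ nonzero cosets of $\mathcal D$. By Lemma \ref{lem:count}(i), $O(n^{r(m-1)/2})$ $r$-subsets of these cosets sum to zero. This is $o(2^{L(r-1)})$ for $r\ge3$. By Lemma \ref{lem:poisson}, with probability at least $e^{-\lambda|B|}-o(1)$ none of them survives.

So, uniformly, each clean outcome is at least $1-o(1)$ times as likely in $K$ as in $\widetilde K$. The limits seen from a bit therefore agree. Spurious degrees have bounded second moments, and Lemma \ref{lem:count}(v) bounds the remaining non-row checks, so the limits seen from a check agree too. Finally, by relabeling invariance, passing to $[n']$ deletes a uniformly random set of bits along with their checks. This acts in the same way on both limits.
\end{proof}

\begin{lem}\label{lem:rank}
$\E\nul K[n']\le n'-\E\match K[n']+o(n)$.
\end{lem}
\begin{proof}
\emph{Step 1: the labels are not too far from independent.} The system $K$ is a function of the labels, and whp $|K|\le C_1n$ for a constant $C_1$. Fix labels $y_1,\dots,y_n$ with this property. At most $2^{C_1n+M}(\Delta!)^n$ partitions have all their rows in $K$. Since $\mathcal N\ge e^{-O(n)}n^{(m-1)M}\ge e^{-O(n)}2^{LM}$, we get
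\begin{equation}\label{eq:transfer}
\PP(g_i=y_i\text{ for all }i)\le e^{O(n)}\,\frac{C_0}{\mathcal N}\,2^{-L(n-M)}\le e^{C_2n}2^{-Ln}.
\end{equation}

\emph{Step 2: representations of a label.} A \emph{representation} of $y\in\F^L$ is an $(m-1)$-set $A$ with $g(A)=y$. Let $\Gamma(y)$ be the union of the representations, and call $y$ \emph{simple} if they are pairwise disjoint. There are $O(n^{2m-3})$ intersecting pairs of distinct $(m-1)$-sets, and by Lemma \ref{lem:count}(iii) only $o(n^{m-1})$ of them sum to a dual word. So whp all but $o(2^L)$ labels are simple.

A bit lies in $\Gamma(y)$ for at most $n^{m-2}$ labels $y$. We claim that whp
\begin{equation}\label{eq:codeg}
\text{any two bits $u\ne u'$ lie together in $\Gamma(y)$ for $O(n^{m-9/4})$ simple labels $y$.}
\end{equation}
They lie in the same representation for at most $n^{m-3}$ labels. Otherwise they lie in a surviving $(2m-2)$-set, and each such set accounts for $O(1)$ labels. The number of these sets has mean $O(n^{m-3}+n^{2-2/m})=O(n^{m-5/2})$ by Lemma \ref{lem:count}(ii), and variance $O(n^{m-3})$ by \eqref{eq:var}. It exceeds $n^{m-9/4}$ with probability $O(n^{3/2-m})=o(n^{-2})$. This proves \eqref{eq:codeg}.

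\emph{Step 3: freezing a set of low rank.} This step plays the role of the pinning argument in \cite{CEGHR}. Fix $\epsilon>0$. For $F\subseteq[n']$, let $\rk F$ be the rank of $\{e_u:u\in F\}$ modulo $\spn K[n']$. Choose $F$ to maximize $\epsilon|F|-\rk F$. Put $U=[n']\setminus F$ and
\[
W_i=\spn K[i]+\spn\{e_u:u\in F\},\qquad W=W_{n'} .
\]
Comparing $F$ with $\emptyset$ and with $F\cup T$ shows that $\rk F\le\epsilon n$, and that
\begin{equation}\label{eq:dense}
\text{every $T\subseteq U$ has rank at least $\epsilon|T|$ modulo $W$.}
\end{equation}
Let $\mathcal Y_i$ be the set of labels $y$ for which some nonempty family of representations $A\subseteq[i-1]$, each meeting $U$, has its sum in $W_{i-1}$. We claim that the events of Step 2 imply $|\bigcup_{i\le n'}\mathcal Y_i|=o(2^L)$.

Suppose instead that the union has at least $\eta2^L$ elements, with $\eta>0$ fixed. The average label has $O(1)$ representations. So at least $\eta2^L/2$ labels in the union are simple and have $O(1/\eta)$ representations. For each of them, take the sum of its family and remove the bits of $F$. The result is a nonempty set $Z_y\subseteq U\cap\Gamma(y)$ of bounded size, with $Z_y\in W$.

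It follows that there are $\Omega(n)$ bits $u\in U$ that each lie in $Z_y$ for $\Omega(n^{m-2})$ labels. For each such $u$, \eqref{eq:codeg} lets us greedily choose $\Omega(n^{1/4})$ of these labels with the sets $Z_y\setminus\{u\}$ pairwise disjoint. A random subset of $U$ of density $1/\ln n$ whp has at most $2n/\ln n$ elements and contains one of these sets for every such $u$. Its unit vectors then span all these $e_u$ modulo $W$. This contradicts \eqref{eq:dense}, and proves the claim.

\emph{Step 4: few bits lose rank.} Call $i\le n'$ bad if $g_i\in\mathcal Y_i$. For a fixed set $F$, the set $\mathcal Y_i$ depends only on $g_1,\dots,g_{i-1}$. Consider the event that, for some $F$, at least $\epsilon n$ indices have both $g_i\in\mathcal Y_i$ and $|\mathcal Y_i|\le\eta2^L$. For independent uniform labels it has probability at most $4^n\eta^{\epsilon n}$. By \eqref{eq:transfer}, its true probability tends to zero if $\eta$ is a small enough constant. With Step 3, whp there are fewer than $\epsilon n$ bad bits.

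Let $i$ not be bad, and consider the checks $A\cup\{i\}\in K$ with $A\subseteq[i-1]$ that meet $U$. Each such $A$ meets $U$, since otherwise $i\in U$ and $e_i\in W$, contrary to \eqref{eq:dense}. Suppose a nonempty family of these checks had its sum in $W_{i-1}$. If $i\in F$, then $e_i\in W_{i-1}$. If $i\in U$, then coordinate $i$ vanishes on $W_{i-1}$, so the terms $e_i$ cancel. Either way the sum of the sets $A$ lies in $W_{i-1}$, and $i$ is bad. So these checks are independent modulo $W_{i-1}$.

Let $N$ be the number of checks of $K[n']$ meeting $U$, and $N_{\rm bad}$ the number meeting a bad bit. Summing over $i$ gives $\dim W\ge|F|+N-N_{\rm bad}$. Hence
\[
\nul K[n']=n'-\dim W+\rk F\le|U|-N+N_{\rm bad}+\epsilon n .
\]
Every matching misses at least $|U|-N$ bits. Also $\E N_{\rm bad}=O(\sqrt\epsilon\,n)+o(n)$, by \eqref{eq:meet} and Lemma \ref{lem:count}(v). Let $\epsilon\to0$.
\end{proof}
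This completes the proof of Proposition \ref{prop:compare}.
\end{proof}

\subsection{Longer checks}
We now verify the hypothesis of Lemma \ref{lem:test} with $q=2m-2$. The proof reveals the bits in order and compares with a count of the available choices, in the spirit of entropy proofs such as \cite{radha}.

\begin{prop}\label{prop:long}
If $\lambda_0>m-\Delta$, the expected number of surviving $I\in[n]^{2m-2}$ with $e_I\notin\spn K$ is $o(n^{2m-2}2^{-L})$.
\end{prop}
\begin{proof}
\emph{Step 1: revealing the code.} Order the sockets by their bits, and call the last socket of each block its \emph{head}. First reveal the set $\tau$ of heads. Let $j_i\le\Delta$ be the number of heads at bit $i$. At step $i=1,\dots,n$, reveal the \emph{move}
\[
o_i=(g_i;A_1,\dots,A_{j_i}),
\]
where $A_l$ consists of the other $m-1$ sockets in the block of the $l$th head at $i$. We also write $A_l$ for the corresponding set of bits.

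A socket of a bit in $[i-1]$ is \emph{free} at step $i$ if it is in no block revealed earlier. The number $f_i$ of free sockets is determined by $\tau$. So is the number $N_i$ of sequences of $j_i$ disjoint $(m-1)$-sets of free sockets. Different choices of such sequences give different partitions with head set $\tau$. Hence the numbers $\pi(\tau)=\mathcal N^{-1}\prod_iN_i$ sum to at most one. Since $\sum_ij_i=M$ and $k\ge n-M$,
\begin{equation}\label{eq:law}
\PP(\Pi,g)\le\frac{C_0}{\mathcal N}\,2^{-L(n-M)}=C_0\,\pi(\tau)\prod_{i=1}^n\nu_i,\qquad\nu_i:=\frac{2^{L(j_i-1)}}{N_i}.
\end{equation}

Among the $2^LN_i$ conceivable moves $(y;A_1,\dots,A_{j_i})$, let $\cO_i$ contain those whose sockets belong to distinct bits and which have $g(A_l)=y$ for all $l$. If $f_i<n/\ln^3n$, set $\cO_i=\emptyset$ instead. The set $\cO_i$ is known before step $i$.

\begin{lem}\label{lem:moves}
We have $\E\#\{i:o_i\notin\cO_i\}=O(n/\ln^2n)$, and $\E[\nu_i|\cO_i|]\le1+o(1)$ uniformly in $i$.
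\end{lem}
\begin{proof}
If $o_i\notin\cO_i$, then $i$ lies on a $4$-cycle or $f_i<n/\ln^3n$. Under a random ordering of the bits, $\E f_i\ge(i-1)(n-i+1)/n$, and a transposition changes $f_i$ by $O(1)$. By Azuma's inequality, $\PP(f_i<n/\ln^3n)=o(1/n)$ whenever $\min(i,n-i)\ge n/\ln^2n$. This proves the first claim.

For the second, condition on $\Pi$, assume $f_i\ge n/\ln^3n$, and write $j=j_i$. If $j=0$, then $\nu_i|\cO_i|=1$. Otherwise, a sequence $(A_1,\dots,A_j)$ on distinct bits has $g(A_1)=\dots=g(A_j)$ with probability $2^{-L(j-1-t)}$. Here $t$ is the dimension of the space of even sets $T\subseteq[j]$ with $\sum_{l\in T}A_l\in\cC^\perp$. The sequences with $t=0$ contribute at most $1$ to $\E[\nu_i|\cO_i|]$.

If $t\ge1$, these sets $T$ cover some number $s\ge t+1$ of indices. The corresponding $s(m-1)$ bits form a union of dual words. We have $N_i\ge n^{j(m-1)-o(1)}$, so by Lemma \ref{lem:count}(ii) such sequences contribute at most
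\[
n^{o(1)}\,2^{L(s-1)}\,n^{s(m-1)/m}\,n^{-s(m-1)}=n^{(m-1)(s/m-1)+o(1)}.
\]
This tends to zero because $s\le\Delta<m$.
\end{proof}

\emph{Step 2: moves that are often available are often made.} Let $\cB_i\subseteq\cO_i$ be any sets known before step $i$. We claim that
\begin{equation}\label{eq:often}
\sum_i\E[\nu_i|\cB_i|]\le2\,\E\#\{i:o_i\in\cB_i\}+o(n).
\end{equation}
Give each conceivable move the weight
\[
w_i(o)=\nu_i\big(\mathbb I[o\in\cO_i]-\tfrac12\mathbb I[o\in\cB_i]\big)+\frac1{n2^LN_i}.
\]
The total weight is $\Sigma_i=\nu_i|\cO_i|-\frac12\nu_i|\cB_i|+\frac1n$. The product $\mathbb Q=\pi(\tau)\prod_iw_i(o_i)/\Sigma_i$ defines a measure of mass at most one on histories. By Jensen's inequality, \eqref{eq:law} and $\ln\Sigma_i\le\Sigma_i-1$,
\[
0\ge\E\ln\frac{\mathbb Q}{\PP}\ge-\ln C_0+\sum_i\E\ln\frac{w_i(o_i)}{\nu_i}-\sum_i\E[\Sigma_i-1].
\]
The logarithm on the right is at least $0$ if $o_i\in\cO_i\setminus\cB_i$, at least $-\ln2$ if $o_i\in\cB_i$, and always at least $-O(\ln n)$. Lemma \ref{lem:moves} now gives \eqref{eq:often}.

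\emph{Step 3: few late moves raise the rank.} Fix a small $\delta>0$. For $n'<i\le(1-\delta/2)n$ with $j_i=2$, let $\cB_i$ consist of the moves $(y;A_1,A_2)\in\cO_i$ with
\[
A_1\cup A_2\subseteq[n'],\qquad A_1+A_2\notin\spn K[i-1].
\]
Let $\cB_i=\emptyset$ otherwise. If $o_i\in\cB_i$, then $A_1+A_2$ is the sum of two rows in $K[i]$. So the dimension of $\F^{n'}\cap\spn K[i]$ increases at step $i$. This can happen at most $\nul K[n']$ times. By \eqref{eq:often} and Propositions \ref{prop:indep}(ii) and \ref{prop:compare},
\begin{equation}\label{eq:upperB}
\sum_i\E[\nu_i|\cB_i|]\le2C\delta^\Delta n+o(n).
\end{equation}

\emph{Step 4: counting the available moves.} Let $X$ count the tuples in the proposition whose entries are at pairwise distance greater than $4$ in the Tanner graph of $H$. The other tuples have $e_I\notin\cC^\perp$, so they contribute only $O(n^{2m-3}2^{-L})$ in expectation.

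Fix $(\Pi,g)$, a tuple $I$ counted by $X$, and a position $n'<i\le(1-\delta/2)n$. Relabel the bits uniformly at random, which preserves the law of $(\Pi,g)$. With probability $1-o(1)$ we have $f_i\ge n/\ln^3n$, and the bit at position $i$ is on no $4$-cycle and at distance greater than $4$ from $I$. Consider the further requirements that
\begin{itemize}
\item two rows of that bit have all their other bits before position $i$, and its other $\Delta-2$ rows each have a bit after position $i$;
\item each entry of $I$ is placed in $[n']$ and shares a row with a bit placed after position $i$.
\end{itemize}
These involve boundedly many distinct bits, whose positions are asymptotically independent and uniform. For large $n$ they all hold with probability at least $c\,\delta^{\Delta-2}\delta^{2m-2}$, with $c>0$ independent of $\delta$.

When they hold, $j_i=2$ and every entry of $I$ has a free socket. The two halves of $I$ then give a move in $\cB_i$, and each move arises from $O(1)$ tuples. Moreover $f_i\le m\Delta\delta n$, so $\nu_i\ge2^L(m\Delta\delta n)^{2-2m}$. Summing over the roughly $\delta n/2$ positions gives
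\[
\sum_i\E[\nu_i|\cB_i|]\ge c'\delta^{\Delta-1}n\cdot2^Ln^{2-2m}\,\E X ,
\]
with $c'>0$ independent of $\delta$. Comparing with \eqref{eq:upperB}, we find $\limsup_n2^Ln^{2-2m}\E X=O(\delta)$. Since $X$ does not depend on $\delta$, we may let $\delta\to0$.
\end{proof}

\subsection{The critical point}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Whenever $\lambda$ is bounded above and below, it suffices to argue along subsequences on which it converges.

(a) Let $P$ be the largest integer at most $\Pc-\epsilon$. Then $2^\epsilon\le\lambda/(m-\Delta)\le2^{1+\epsilon}$. Choose $x\in\hC\setminus V$ if possible, and $x=0$ otherwise. Since $x$ is orthogonal to $\spn K$, Proposition \ref{prop:long} gives $\E X_{2m-2}=o(n^{2m-2}2^{-L})$. Also $n^{2m-3}2^{-L}\to\infty$. By Lemma \ref{lem:test}, whp $x+v$ has weight $o(n)$ for some $v\in V$. But $x+v\in\cC$, so $x=v$ by (F2). Thus whp $\hC=V$ at this $P$, and Lemma \ref{lem:mono} covers all smaller $P$.

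(b) Fix $D$, and suppose $|P-\Pc|\le D$. Propositions \ref{prop:indep}(i) and \ref{prop:compare}, with $\delta=0$, give
\[
\E\hk\le\E\nul K\le(R-\lambda/m)_+\,n+o(n).
\]
Together with \eqref{eq:lower} and $\hk\ge0$, this shows that whp $\hk=Rn(1-2^{\Pc-P})_++o(n)$. There are boundedly many such $P$, so this holds for all of them at once. By Proposition \ref{prop:indep}(i), whp $k=Rn+o(n)$. Finally, $\hk$ is nondecreasing in $P$ and lies between $0$ and $k$. Taking $D$ large in terms of $\epsilon$ therefore covers every other $P$.
\end{proof}

\end{document}
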